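\documentclass[oneside,english,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sspan}{span}

\begin{document}
\title[Linear convergence of the SHQP Dykstra's algorithm]{A short proof of
linear convergence of the almost cyclic SHQP Dykstra's algorithm for polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Pang's theorem on the nonasymptotic and asymptotic
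linear convergence of the almost cyclic Dykstra's algorithm with SHQP
(supporting halfspace--quadratic programming) steps. Both rates follow from one
duality identity and Hoffman's lemma in the primal space.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $C_1,\dots,C_m$ be polyhedra with a common point in a real Hilbert space
$X$, and let $d\in X$. The best approximation problem is
\[
(BAP)\qquad \min\ \tfrac12\|x-d\|^2\quad\text{s.t.}\quad
x\in C:=C_1\cap\dots\cap C_m .
\]
Its solution is the projection $P_C(d)$.

\subsection{Dykstra's algorithm and the dual of the BAP}
Dykstra's algorithm \cite{Dyk83,BD86} approximates $P_C(d)$ using projections
onto the individual sets. Write $\delta^*(e,D)=\sup_{z\in D}\ip ez$, and for
$y\in X^m$ put
\begin{equation}\label{eq:v}
x(y)=d-\sum_{i=1}^m y_i,\qquad
v(y)=\tfrac12\|x(y)-P_C(d)\|^2+\sum_{i=1}^m\delta^*\big(y_i,C_i-P_C(d)\big).
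\end{equation}
Each step of the algorithm minimizes the dual function $v$ over one block $y_i$
\cite{Han88,GM89}, and the blocks need not be taken in cyclic order
\cite{HD97}. A projection onto $C_i$ also produces a halfspace supporting
$C_i$. The SHQP steps of \cite{Pan16} use such halfspaces to improve several
blocks at once.

\subsection{Asymptotic linear convergence}
When the $C_i$ are halfspaces, an asymptotic linear rate is due to Iusem and
De Pierro \cite{IDP90}, and was sharpened by Deutsch and Hundal \cite{DH94}.
For polyhedra in cyclic order, the usual route is through the error bounds of
Luo and Tseng \cite{LT93,TY09} for the dual solution set; see
\cite[Theorem 5.1]{WP23} for a recent treatment. That route uses the decrease
of $v$ to bound the change in $y$. In an SHQP step, the decrease bounds only
the change in $x(y)$.

\subsection{Nonasymptotic convergence rates}
Linear rates valid from the first iteration appear in \cite{WL14,Yun14} for
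cyclic order and in \cite{NF19} for random order. Park \cite{Par26} gives a
variational formula for the sharp contraction factor of the cyclic algorithm.

For almost cyclic order with SHQP steps, Pang
\cite[Proposition 7.4]{Pan17} showed that $v$ first decreases by a fixed amount
in each cycle, and afterwards by a fixed factor. The second phase is the
subject of \cite[Theorems 5.6 and 6.10]{Pan17}. We know of no other proof in
this generality. The arguments there use identification of the active
constraints, an inner Dykstra's algorithm for each step, angle estimates for
products of projections, and a separate sensitivity analysis for the first
phase.

\subsection{Contributions of this paper}
We prove these three results without those tools. The idea is to look for a
point $z$ that satisfies every constraint satisfied by some iterate of a cycle,
and makes tight every constraint that was tight at some iterate. Such a point
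is feasible and complementary to the final dual vector $y^+$, so that
\[
v(y^+)\le\tfrac12\|x(y^+)-z\|^2 .
\]
If the cycle decreases $v$ by a small amount $\Delta$, its iterates are within
$O(\sqrt\Delta)$ of each other. Hoffman's lemma then supplies $z$ at distance
$O(\sqrt\Delta)$, and $v(y^+)=O(\Delta)$. This treats both phases at once.

The main result is Theorem \ref{thm:main}. Its proof needs only the identity
\eqref{eq:gap} and Lemmas \ref{lem:hoffman}, \ref{lem:descent} and
\ref{lem:key}, all proved below. Neither the convergence of Dykstra's algorithm
nor the dual solution set is used. Theorem \ref{thm:local} recovers Pang's
explicit local rate from the same lemmas. The last two sections are
supplements. Section \ref{sec:long} removes the hypothesis that the cycles have
bounded length. Section \ref{sec:old} shows that the theorem fails if SHQP
steps may use arbitrarily old halfspaces.

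Several ingredients are classical. Identities like \eqref{eq:gap} underlie
\cite{BD86,GM89}. Lemma \ref{lem:hoffman} is a form of Hoffman's bound
\cite{Hof52}, and Lemma \ref{lem:descent} is \cite[Proposition 5.3]{Pan17}.
Bounding the distance to a recently visited hyperplane by the length of the
path is an idea of \cite{IDP90}, also used in \cite[Section 5]{Pan17}. The
simplification comes from comparing with $z$ instead of $P_C(d)$, which is done
in Lemma \ref{lem:key}.

\subsection{Notation}
We put $[1,n]=\{1,\dots,n\}$, and $N_D(x)$ is the normal cone of $D$ at $x$. A
halfspace is \emph{tight} at the points of its boundary.

\section{Preliminaries}

The following is in force throughout. It can be arranged by a translation,
which changes neither $v$ nor the dual iterates.

\begin{assumption}[Polyhedral setting]
We have $P_C(d)=0$, and each $C_i$ is an intersection of some of the halfspaces
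\[
\cH_r=\{x:\ip{f_r}x\le c_r\},\qquad \|f_r\|=1,\quad c_r\ge0,\quad r\in[1,n].
\]
The boundary of $\cH_r$ is $H_r$. The family $\cF$ consists of \emph{both}
closed halfspaces bounded by $H_r$, for all $r\in[1,n]$.
\end{assumption}

Since $0\in C_i$, we have $v(y)\ge\frac12\|x(y)\|^2$. Expanding the square and
using $\sum_iy_i=d-x(y)$ gives, for all $z\in X$,
\begin{equation}\label{eq:gap}
v(y)+\tfrac12\|z\|^2-\ip dz
=\tfrac12\|x(y)-z\|^2+\sum_{i=1}^m\big[\delta^*(y_i,C_i)-\ip{y_i}z\big].
\end{equation}

By Farkas's lemma, the normal cone at $x$ of a finite intersection of
halfspaces is generated by the outer normals of those tight at $x$. For
$S\subset[1,n]$, let $\mu(S)$ be the largest number in $(0,1]$ such that
\[
\mu(S)\|u\|\le\max_{r\in A}|\ip{f_r}u|
\quad\text{for all nonempty }A\subset S\text{ and }u\in\sspan\{f_r:r\in A\}.
\]
It exists because each of these finitely many maxima is a norm on a finite
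dimensional space. Put $\mu_*=\mu([1,n])$.

\begin{lem}[Hoffman's bound]\label{lem:hoffman}
There is an $\eta>0$, depending only on $\cF$, with the following property. Let
$F$ be an intersection of members of $\cF$, each at distance at most $R$ from a
point $x$.
\begin{enumerate}
\item If $R<\eta$, then $F\ne\emptyset$.
\item If $F\ne\emptyset$, $z=P_F(x)$ and $S\supset\{r:z\in H_r\}$, then
$\|x-z\|\le R/\mu(S)$.
\end{enumerate}
\end{lem}

\begin{proof}
Write the halfspaces as $\{\ip{g_l}\cdot\le b_l\}$, where each $g_l$ is some
$\pm f_r$. Then $\ip{g_l}x-b_l\le R$.

(1) If $F=\emptyset$, Farkas's lemma gives weights $\lambda_l\ge0$ with sum $1$
such that $\sum\lambda_lg_l=0$ and $\sum\lambda_lb_l<0$. Averaging gives
$R\ge-\sum\lambda_lb_l>0$. Fix such weights for each of the finitely many
subfamilies with empty intersection, and take $\eta>0$ below all the resulting
bounds.

(2) Assume $x\ne z$. Since $x-z\in N_F(z)$, Carath\'eodory's theorem gives
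$x-z=\sum_{l\in B}\lambda_lg_l$, where $\lambda_l\ge0$, $\ip{g_l}z=b_l$, and
the $g_l$, $l\in B$, are linearly independent. Choose $u$ in their span with
$\ip{g_l}u=1$ for all $l\in B$. Then $\|u\|\le1/\mu(S)$, and
\[
\|x-z\|^2=\sum_{l\in B}\lambda_l\big(\ip{g_l}x-b_l\big)
\le R\sum_{l\in B}\lambda_l=R\ip{x-z}u\le\frac{R\,\|x-z\|}{\mu(S)}.\qedhere
\]
\end{proof}

\section{Algorithm statement}

We restate \cite[Algorithms 4.1 and 4.2]{Pan17} in terms of $y$.

\begin{alg}[Almost cyclic Dykstra's algorithm with SHQP]\label{alg}
Start from any $y^0\in X^m$. For $k\ge1$, obtain $y^k$ from $y=y^{k-1}$ by the
following \emph{cycle}. Choose $w'\ge m$ and a surjection $s:[1,w']\to[1,m]$.
For $j=1,\dots,w'$, perform two steps.
\begin{itemize}
\item \emph{Projection step.} With $i=s(j)$ and $u=x(y)+y_i$, replace $y_i$ by
$u-P_{C_i}(u)$, so that now $x(y)=P_{C_i}(u)$. If the new $y_i$ is nonzero, the
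step \emph{produces} the halfspace $\{z:\ip{y_i}{z-x(y)}\le0\}\supset C_i$.
\item \emph{SHQP step.} Choose $Q\subset[1,m]$, possibly empty, and for
$i\in Q$ polyhedra $P_i\supset C_i$ with $\delta^*(y_i,P_i)=\delta^*(y_i,C_i)$.
Keeping the other blocks fixed, replace $(y_i)_{i\in Q}$ by any minimizer of
$\frac12\|x(y)\|^2+\sum_{i\in Q}\delta^*(y_i,P_i)$.
\end{itemize}
\end{alg}

Fix a cycle, and number its steps $t=1,\dots,N$, where $N=2w'$. Its dual
iterates are $y^\circ=y^{(0)},y^{(1)},\dots,y^{(N)}=y^+$, and
$x_t=x(y^{(t)})$. Let $Q_t$ and $P_{i,t}$ be the data of step $t$, where a
projection onto $C_i$ is given the data $Q_t=\{i\}$ and $P_{i,t}=C_i$. For both
kinds of step, the optimality condition is
\begin{equation}\label{eq:opt}
x_t\in P_{i,t}\quad\text{and}\quad y_i^{(t)}\in N_{P_{i,t}}(x_t)
\qquad(i\in Q_t).
\end{equation}
Together with the two requirements on $P_{i,t}$, this gives
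\begin{equation}\label{eq:step}
\delta^*(y_i^{(t-1)},C_i)\ge\ip{y_i^{(t-1)}}{x_t},\qquad
\delta^*(y_i^{(t)},C_i)\le\ip{y_i^{(t)}}{x_t}\qquad(i\in Q_t).
\end{equation}
In particular $v$ is finite after one cycle, so we may assume
$v(y^0)<\infty$. We write
\[
\Delta=v(y^\circ)-v(y^+).
\]

\begin{lem}[Decrease of the dual function]\label{lem:descent}
Every step satisfies
$v(y^{(t-1)})-v(y^{(t)})\ge\frac12\|x_t-x_{t-1}\|^2$. Consequently
\begin{equation}\label{eq:R}
\|x_N-x_t\|\le2\sqrt{w'\Delta}\qquad(0\le t\le N).
\end{equation}
\end{lem}

\begin{proof}
Write \eqref{eq:gap} with $z=x_t$ for $y^{(t-1)}$ and for $y^{(t)}$, subtract,
and use \eqref{eq:step}. The Cauchy--Schwarz inequality then gives
$\|x_N-x_t\|^2\le N\sum_\tau\|x_\tau-x_{\tau-1}\|^2\le2N\Delta$.
\end{proof}

Call $P_{i,t}$ \emph{fresh} if it is an intersection of halfspaces, each of
which is some $\cH_r$ or was produced at a step $\tau\le t$ of the current
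cycle. The set $C_i$ itself is fresh.

\begin{assumption}[Last updates]\label{ass:fresh}
For each $i\in[1,m]$, if $t$ is the last step of the cycle with $i\in Q_t$,
then $P_{i,t}$ is fresh.
\end{assumption}

\begin{rem}[Pang's hypotheses]\label{rem:hyp}
In \cite[Proposition 7.4]{Pan17}, the one-cycle subroutine builds its polyhedra
from the halfspaces that its projections have produced so far. All these
polyhedra are fresh. Here ``so far'' is understood within the cycle, as in the
two local theorems on which that proposition rests; Section \ref{sec:old}
treats halfspaces from earlier cycles. The local theorems are compared with
ours in Remark \ref{rem:local}.
\end{rem}

\section{Asymptotic linear convergence}

Define the possibly empty polyhedra $F_0\supset F_1\supset\dots\supset F_N$ by
\[
F_t=\bigcap\{G\in\cF:\ G\text{ contains at least one of }x_0,\dots,x_t\}.
\]
Since $\cF$ contains both sides of $H_r$, we have $F_t\subset H_r$ whenever one
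of $x_0,\dots,x_t$ lies on $H_r$. By \eqref{eq:R}, Lemma \ref{lem:hoffman}
applies with
\begin{equation}\label{eq:data}
F=F_N,\qquad x=x_N,\qquad R=2\sqrt{w'\Delta}.
\end{equation}

\begin{lem}[Complementary slackness]\label{lem:key}
\leavevmode
\begin{enumerate}
\item If $i\in Q_t$, $P_{i,t}$ is fresh and $z\in F_t$, then
$\delta^*(y_i^{(t)},C_i)\le\ip{y_i^{(t)}}{x_t}=\ip{y_i^{(t)}}z$.
\item Under Assumption \ref{ass:fresh}, $v(y^+)\le\frac12\|x_N-z\|^2$ for all
$z\in F_N$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Let $\tau\le t$. Every $\cH_r$ tight at $x_\tau$ is tight at $z$, so its
normal is orthogonal to $z-x_\tau$. The normal of a halfspace produced at step
$\tau$ is a combination of these normals, so that halfspace is tight at $z$ as
well. Hence all the halfspaces defining $P_{i,t}$ that are tight at $x_t$ are
tight at $z$. By \eqref{eq:opt}, $y_i^{(t)}$ is a combination of their normals,
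and so it is orthogonal to $z-x_t$. The inequality is in \eqref{eq:step}.

(2) Each $C_i$ contains an iterate of the cycle, so $z\in C$. Since
$P_C(d)=0$, this gives $\ip dz\le0$. Now take $y=y^+$ in \eqref{eq:gap}. The
left side is at least $v(y^+)$. The $i$th bracket on the right is nonpositive,
by (1) applied to the last step with $i\in Q_t$.
\end{proof}

Let $\mu=\mu(\{r:c_r=0\})$ and $\gamma=\min\{c_r:c_r>0\}$, where
$\min\emptyset=\infty$.

\begin{thm}[Asymptotic linear convergence]\label{thm:local}
If a cycle satisfies Assumption \ref{ass:fresh} and
$v(y^\circ)<\frac12\gamma^2$, then
\[
\Big(1+\frac{\mu^2}{2w'}\Big)v(y^+)\le v(y^\circ).
\]
In particular, under Assumption \ref{ass:fresh}, if $\|x_0\|<\gamma$ and
$\delta^*(y_i^\circ,C_i)=0$ for all $i$, then
$\sqrt{1+\mu^2/(2w')}\,\|x_N\|\le\|x_0\|$.
\end{thm}

\begin{proof}
Since $\frac12\|x_t\|^2\le v(y^{(t)})\le v(y^\circ)$, all iterates have norm
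less than $\gamma$. A member of $\cF$ that misses $0$ is at distance at least
$\gamma$ from $0$, so $0\in F_N$. Therefore $z=P_{F_N}(x_N)$ satisfies
$\|z\|\le\|x_N\|<\gamma$, and lies on $H_r$ only if $c_r=0$. Lemmas
\ref{lem:key}(2) and \ref{lem:hoffman}(2), with \eqref{eq:data}, give
$v(y^+)\le2w'\Delta/\mu^2$. This is the first claim. For the second, use
$v(y^\circ)=\frac12\|x_0\|^2$ and $v(y^+)\ge\frac12\|x_N\|^2$.
\end{proof}

\begin{rem}[Pang's local theorems]\label{rem:local}
Theorem \ref{thm:local} contains \cite[Theorems 5.6 and 6.10]{Pan17}. The
produced halfspaces are written there as $\{z:\ip ez\le0\}$. This agrees with
our definition, because only constraints with $c_r=0$ can be tight at a point
of norm less than $\gamma$. Hypothesis (1) of either theorem thus implies
Assumption \ref{ass:fresh}. Hypothesis (2) of Theorem 5.6 is not needed. Our
rate is the one derived in the proof of that theorem; its displayed statement
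has $\mu$ as a misprint for $\mu^2$.
\end{rem}

\section{Nonasymptotic convergence}

Far from the solution, $F_N$ may be empty. This can happen only in a cycle
that makes a definite amount of progress.

\begin{thm}[Main theorem]\label{thm:main}
Suppose that every cycle of Algorithm \ref{alg} satisfies Assumption
\ref{ass:fresh} and has $w'\le w$. Put
\[
\beta=\frac{\eta^2}{4w},\qquad \rho=\Big(1+\frac{\mu_*^2}{2w}\Big)^{-1}.
\]
Then
\begin{equation}\label{eq:main}
v(y^k)\le\max\{v(y^{k-1})-\beta,\ \rho\,v(y^{k-1})\}\qquad\text{for all }k\ge1.
\end{equation}
Consequently there is a positive integer $\bar k\le1+v(y^0)/\beta$ such that
\begin{enumerate}
\item[(A)] $v(y^k)\le v(y^{k-1})-\beta$ if $1\le k<\bar k$, and
\item[(B)] $v(y^k)\le\rho\,v(y^{k-1})$ if $k\ge\bar k$.
\end{enumerate}
\end{thm}

\begin{proof}
Consider a cycle with $\Delta<\beta$. Then $R<\eta$ in \eqref{eq:data}, so
Lemma \ref{lem:hoffman} gives $z\in F_N$ with $\|x_N-z\|\le R/\mu_*$. By Lemma
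\ref{lem:key}(2),
\[
v(y^+)\le\frac{2w}{\mu_*^2}\big(v(y^\circ)-v(y^+)\big),
\]
that is, $v(y^+)\le\rho\,v(y^\circ)$. This proves \eqref{eq:main}.

The maximum in \eqref{eq:main} equals its first entry if
$v(y^{k-1})\ge\beta/(1-\rho)$, and its second entry otherwise. Since $v(y^k)$
is nonnegative and nonincreasing, we can take $\bar k$ to be the first $k$ with
$v(y^{k-1})<\beta/(1-\rho)$.
\end{proof}

By Remark \ref{rem:hyp}, this proves \cite[Proposition 7.4]{Pan17}, whose
strict inequality in (A) holds with $\delta_2=\beta/2$. Moreover, if
$v(y^0)>0$, then \eqref{eq:main} gives a linear rate from the first cycle:
\[
\tfrac12\|x(y^k)-P_C(d)\|^2\le v(y^k)\le
\max\Big\{\rho,\ 1-\frac{\beta}{v(y^0)}\Big\}^k\,v(y^0).
\]

\section{Cycles of unbounded length}\label{sec:long}

The angle estimates in the proof of \cite[Theorem 6.10]{Pan17} lead to a local
factor that does not involve $w'$. We recover this feature and extend it to the
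first phase, so the bound on $w'$ in \cite[Proposition 7.4]{Pan17} can be
dropped. We replace the Cauchy--Schwarz inequality by an induction on the
number of constraints met. Inductions of this kind are familiar from the study
of unrestricted products of projections; compare \cite{Bau95,GT19}.

\begin{thm}[Rates independent of the cycle length]
Suppose that all the $P_{i,t}$ are fresh, and let
$L=\sum_{l=1}^{m+n}\mu_*^{-l}$. Then the conclusions of Theorem \ref{thm:main}
hold, with no bound on $w'$, for
\[
\beta=\frac{\eta^2}{2L^2},\qquad\rho=\frac{L^2}{1+L^2}.
\]
Also, $v(y^+)\le\rho\,v(y^\circ)$ whenever $v(y^\circ)<\frac12\gamma^2$.
\end{thm}

\begin{proof}
Put $a_t=\dist(x_t,F_t)$ and $\epsilon=\sqrt{2\Delta}$. Then $a_0=0$, and
$\|x_t-x_{t-1}\|\le\epsilon$ by Lemma \ref{lem:descent}. Call step $t$
\emph{new} if $F_t\ne F_{t-1}$, or if $Q_t$ contains an index that is in no
earlier $Q_\tau$. At most $n$ members of $\cF$ miss $x_0$, so at most $m+n$
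steps are new.

Suppose step $t$ is not new, and let $z\in F_t=F_{t-1}$ and $i\in Q_t$. Use
\eqref{eq:step}, and apply Lemma \ref{lem:key}(1) both to the previous update
of block $i$ and to step $t$. This gives
\[
\ip{y_i^{(t-1)}}{x_t}\le\delta^*(y_i^{(t-1)},C_i)\le\ip{y_i^{(t-1)}}z,
\qquad \ip{y_i^{(t)}}{z-x_t}=0 .
\]
Since $x_{t-1}-x_t=\sum_{i\in Q_t}(y_i^{(t)}-y_i^{(t-1)})$, we get
$\ip{x_{t-1}-x_t}{z-x_t}\le0$. Hence $\|x_t-z\|\le\|x_{t-1}-z\|$, and so
$a_t\le a_{t-1}$.

At a new step, each halfspace defining $F_t$ contains $x_t$ or contains
$F_{t-1}$, so it is within $a_{t-1}+\epsilon$ of $x_t$. Lemma
\ref{lem:hoffman} gives
\[
a_t\le(a_{t-1}+\epsilon)/\mu_*\qquad
\text{if }a_{t-1}+\epsilon<\eta\text{ or }F_t\ne\emptyset .
\]
Let $L_p=\sum_{l=1}^p\mu_*^{-l}$, so that $L_p+1\le(L_p+1)/\mu_*=L_{p+1}$. If
$\Delta<\beta$, then $L\epsilon<\eta$, and induction shows that
$a_t\le L_p\epsilon$ when $p$ of the first $t$ steps are new. The same holds if
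$v(y^\circ)<\frac12\gamma^2$, because then $0\in F_t$ for all $t$, as in the
proof of Theorem \ref{thm:local}. In either case Lemma \ref{lem:key}(2) gives
$v(y^+)\le\frac12a_N^2\le L^2\Delta$, that is, $v(y^+)\le\rho\,v(y^\circ)$.
Thus \eqref{eq:main} holds, and (A) and (B) follow as before.
\end{proof}

\section{On halfspaces from earlier cycles}\label{sec:old}

Suppose the SHQP steps may also use halfspaces produced in the previous $q-1$
cycles. Then any $q$ consecutive cycles, regarded as one cycle, satisfy
Assumption \ref{ass:fresh}. So Theorem \ref{thm:main} applies to the sequence
$(y^{qk})_{k\ge0}$, with $qw$ in place of $w$. With no limit on the age of the
halfspaces, linear convergence can fail. The example below exploits the freedom
to choose any minimizer in an SHQP step.

\begin{example}[Unlimited memory]
In $X=\mathbb R^3$, take $d=0$ and
\[
C_1=C_2=\{\xi:\xi_1\le0,\ \xi_2+\xi_3\le0\},\qquad C_3=\mathbb R(0,1,0).
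\]
For $\theta>0$ let $g_\theta=(1,\theta,\theta)$ and
$G_\theta=\{\xi:\ip{g_\theta}\xi\le0\}$. For $a,b\ge0$ let $Y(a,b,\theta)$ be
the dual vector
\[
y_1=ag_\theta,\qquad y_2=bg_\theta,\qquad y_3=-(a+b)(1,0,\theta).
\]
It has $x(y)=(0,-(a+b)\theta,0)\in C$ and $v(y)=\frac12(a+b)^2\theta^2$.
Projecting onto $C_3$ leads to $Y(a,b,\theta)$ from any dual vector with these
first two blocks. We describe two cycles starting from $Y(2c,c,\theta)$, where
$c>0$.

A \emph{fast cycle} projects onto $C_1,C_3,C_2,C_3$, with $Q=\emptyset$
throughout. The new $y_1$ and $y_2$ are the projections of
$(2c,-c\theta,2c\theta)$ and $(c,-c\theta/2,c\theta)$ onto the polar cone
$\{(a,b,b):a,b\ge0\}$ of $C_1$. They equal $2cg_{\theta/4}$ and
$cg_{\theta/4}$. So both sets produce $G_{\theta/4}$, the cycle ends at
$Y(2c,c,\theta/4)$, and $v$ is divided by $16$.

Now suppose that $C_1$ and $C_2$ have produced the same halfspaces $G_\phi$ so
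far, the least $\phi$ being $\theta$. At $Y(a,b,\theta)$, take an SHQP step
with $Q=\{1,2\}$ and $P_1=P_2=\bigcap_\phi G_\phi$. Its minimizers are the
pairs in the cone generated by the $g_\phi$ whose sum is the projection of
$(a+b)(1,0,\theta)$ onto that cone. With
$\kappa=(1+\theta^2)/(1+2\theta^2)$, we have
\[
\ip{(1,0,\theta)-\kappa g_\theta}{g_\phi}
=\frac{\theta(\theta-\phi)}{1+2\theta^2}\le0,
\]
with equality for $\phi=\theta$. So the sum is $\kappa(a+b)g_\theta$, and we
may divide it between $y_1$ and $y_2$ in any ratio.

A \emph{slow cycle} projects onto $C_3,C_3,C_1,C_3,C_2,C_3$. After the first,
third and fifth projections it takes this SHQP step, with ratios $0:1$, $1:0$
and $2:1$ respectively. The projections onto $C_1$ and $C_2$ meet a zero block
and a feasible point, so they change nothing and produce no halfspace. The
cycle ends at $Y(2\kappa^3c,\kappa^3c,\theta)$, and multiplies $v$ by
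$\kappa^6\ge(1-\theta^2)^6$ when $\theta\le1$.

Start at $Y(2,1,1)$. For $l=1,2,\dots$, run one fast cycle and then $l$ slow
cycles, in which $\theta=4^{-l}$. At most $\sqrt{2k}$ of the first $k$ cycles
are fast, so
\[
v(y^k)\ge16^{-\sqrt{2k}}\,v(y^0)\prod_{l\ge1}(1-16^{-l})^{6l}.
\]
The product is positive. Hence $v(y^k)=\frac12\|x(y^k)\|^2$ decays more slowly
than every geometric sequence, although $w'\le6$.
\end{example}

\end{document}
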